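# Kernel Learning from One Linear Equation per Example on Vertically Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated doubly stochastic kernel learning (FDSKL), the worker holding the labels sees the other workers' features through linear forms $\omega^Tx$. The $t$-th training example enters $t$ such forms, which soon determine it up to a translation common to all examples. We ask how many linear equations per example kernel learning needs.

For real-analytic losses with positive curvature, one equation suffices, in every dimension and for every shift-invariant kernel. We also find its exact price. With any fixed number of equations per example, training a random-feature model to excess risk $\epsilon$ over the kernel ball of radius $B$ has worst-case sample exponent $2+\pi/\varphi$. Here $\varphi$ is the opening angle of the widest complex lens with vertices $\pm B$ on which the loss is holomorphic. For the logistic loss, the exponent is $3$ up to $B=\pi$ and grows like $B/4$ afterwards.

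For the smooth hinge and hinge losses, we determine the logarithm of the sample complexity, up to constant factors, for every cap on the number of equations. There, a polynomial sample size can force $\Omega(d/\log d)$ equations on a single $d$-dimensional example.

## 1 Introduction

Data are vertically partitioned when several organizations record different features of the same entities. For example, a hospital may know the outcome of a treatment, while a laboratory and a pharmacy know the measurements that predict it. They would like to train one nonlinear model without disclosing their records.

Gu, Dang, Li and Huang (2020) proposed FDSKL for this task, building on random Fourier features (Rahimi and Recht, 2007) and doubly stochastic gradients (Dai et al., 2014). A Fourier feature depends on an example only through $\omega^Tx$, which the workers can sum along a tree. Gu et al. identify the main threat as an *inference attack*, in which a worker collects enough linear equations to solve for an example. They answer it by masking the partial sums.

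However, the totals still reach the active worker. At iteration $t$ it obtains $\omega_j^Tx_t+b_j$ for all $j\le t$. It knows $\omega_j$, and $b_j$ is the same for every example. With the Gaussian kernel, subtraction therefore reveals $x_s-x_t$ almost surely for all $s,t\ge d$, whichever trees are used. This raises a question: **can a kernel model be trained if each example may enter only a few equations?**

In the literature, random-feature methods evaluate a growing number of features on each example. For the square loss with regression function in the kernel space, doubly stochastic gradients reach excess risk $O(n^{-1/3}\log n)$ using up to $n$ features per example (Lin and Rosasco, 2018). Ridge regression reaches $O(n^{-1/2})$ using about $\sqrt n\log n$ (Rudi and Rosasco, 2017).

The closest work with a cap concerns linear models and observed coordinates. Two coordinates per example suffice for the square loss (Hazan and Koren, 2012). One does not, and no fixed number suffices for the hinge loss (Bullins, Hazan and Koren, 2016). For kernels, Cesa-Bianchi, Shalev-Shwartz and Shamir (2010) handle losses given by a power series, using a random number of noisy copies of each example. Zheng, Mou and Wang (2017) use polynomial approximations of gradients, and Fourier features, under local privacy. None of these results determines what a cap on exact, adaptively chosen linear equations allows.

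In this paper, we answer the question for the three losses listed by Gu et al. and for the hinge loss. Table 1 summarizes the answers.

**Table 1.** Number $n$ of examples needed for excess risk $\epsilon$ with $k$ equations per example.

| Loss | Range | Sample complexity |
|---|---|---|
| Square | any fixed $k\ge1$ | exponent $3$ in $1/\epsilon$ |
| Logistic | any fixed $k\ge1$ | exponent $\max\{3,\ 2+\frac{\pi}{4\arctan(\pi/B)}\}$ |
| Smooth hinge | all $k$, $B>1$ | $\log n\asymp\log\frac1\epsilon+\min\{\epsilon^{-1/2},\frac1{k\epsilon}\}$ |
| Hinge | all $k$, $B>1$ | $\log n\asymp\log\frac1\epsilon+\min\{\epsilon^{-1},\frac1{k\epsilon^2}\}$ |

**Contributions.**

1. We give a single-equation kernel learning (SEKL) algorithm. Its sample size does not depend on the dimension, and one fresh mask makes it differentially private for the inputs.
2. We find the exact sample exponent for decreasing analytic losses with positive curvature. The lower bound covers adaptive, multi-pass learners with exact real answers.
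3. We find the trade-off between equations and examples for both hinge losses. The lower bound holds for the Gaussian kernel and arbitrary predictors.

We borrow several tools. Sampling a Taylor degree comes from Cesa-Bianchi et al., and sampling coordinates by weight from the limited-attribute literature. Multiplying Fourier features by adding frequencies is familiar from compositional kernels (Daniely et al., 2017). We also use the Poisson estimator (Beskos et al., 2006), moment matching (Cai and Low, 2011), and duality combined with the three-lines theorem (Polyanskiy, Suresh and Wu, 2017).

## 2 Single-Equation Kernel Learning Algorithm

We first state the problem, then review random features, and finally present SEKL.

### 2.1 Problem Statement

Examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ are drawn independently from a distribution $\mathcal D$. The coordinates of $x$ are split among $q$ workers, and one active worker holds the labels. For a convex loss $L\ge0$, the risk is $\mathcal R(f)=\mathbb E\,L(yf(x))$. The losses of Table 1 are $(1-u)^2$, $\log(1+e^{-u})$, the smooth hinge $\int_u^\infty\min\{1,(1-t)_+\}\,dt$, and $(1-u)_+$.

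The kernel is real and shift-invariant:
$$K(x,x')=\int e^{\mathrm i\omega^T(x-x')}\,d\mathbb P(\omega),$$
where $\mathbb P$ is a probability measure. Its reproducing kernel Hilbert space is $\mathcal H$.

**Definition 1.** A *$k$-equation learner* sees the labels of $n$ examples. It may repeatedly choose an example $x_i$ and any $\omega\in\mathbb R^d$ and receive $\omega^Tx_i$, at most $k$ times per example. It may be randomized and adaptive, and may revisit examples. It is *proper* if it outputs a finite sum $\sum_j\alpha_j\cos(\omega_j^Tx+b_j)$ with $\omega_j\in\operatorname{supp}\mathbb P$, as FDSKL does. The coefficients are unrestricted.

> **Goal:** With at most $k$ equations per example, output $\hat f$ such that $\mathbb E\,\mathcal R(\hat f)\le\inf_{\|f\|_{\mathcal H}\le B}\mathcal R(f)+\epsilon$ for every $\mathcal D$.

Let $n_k(\epsilon)$ be the least $n$ for which, for every $d$ and $K$, some proper learner meets this goal. The *sample exponent* is
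$$p_k=\limsup_{\epsilon\to0}\frac{\log n_k(\epsilon)}{\log(1/\epsilon)}.$$
Constants $c,C>0$ may change between occurrences. They may depend on $L$, $B$ and parameters declared fixed, but never on $d$, $K$ or $\epsilon$.

**Principle of SEKL.** A gradient step does not need the value $f(x)$. It needs an estimate of $L'(yf(x))$ times one feature. If $L'$ is replaced by a power series, this product is a combination of Fourier features, and one of them can be sampled.

### 2.2 Brief Review of Random Features

Every $f\in\mathcal H$ can be written as $f(x)=\int w(\omega)e^{\mathrm i\omega^Tx}d\mathbb P(\omega)$ with $\|w\|_{L^2(\mathbb P)}=\|f\|_{\mathcal H}$. We draw $\omega_1,\dots,\omega_m$ independently from $\mathbb P$, fix $\Lambda>B$, and use the models
$$f_\alpha(x)=\operatorname{Re}\sum_{j=1}^m\alpha_je^{\mathrm i\omega_j^Tx},\qquad \alpha\in\mathbb C^m,\quad\|\alpha\|_1\le\Lambda .$$

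Define a random pair $(\zeta,\nu)$ as follows. For each $j$, it takes each of the values $(\alpha_j/|\alpha_j|,\omega_j)$ and $(\overline{\alpha_j}/|\alpha_j|,-\omega_j)$ with probability $|\alpha_j|/(2\Lambda)$. Otherwise it is $(0,0)$. Then
$$f_\alpha(x)=\Lambda\,\mathbb E[\zeta e^{\mathrm i\nu^Tx}].\tag{1}$$

### 2.3 Algorithm

The active worker stores $\alpha$, and all workers share the seed of the frequencies. Each example takes part in one aggregation and is then discarded.

**Algorithm 1 (SEKL).** *Input:* a step size $\gamma$ and a real power series $P(u)=\sum_rc_ru^r$ with $M=\sum_r|c_r|\Lambda^r<\infty$. Start from $\alpha=0$. For each example $(x,y)$:

1. Draw $J$ uniformly from $\{1,\dots,m\}$, and draw $r$ with probability $|c_r|\Lambda^r/M$.
2. Draw $r$ independent pairs $(\zeta_l,\nu_l)$ as in (1).
3. Aggregate the single linear form $\theta=(\nu_1+\dots+\nu_r-\omega_J)^Tx$.
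4. Set $Z=M\operatorname{sgn}(c_r)\,y^{r+1}\zeta_1\cdots\zeta_r\,e^{\mathrm i\theta}$.
5. Subtract $\gamma mZ$ from $\alpha_J$, and take the Euclidean projection onto $\{\|\alpha\|_1\le\Lambda\}$.

*Output:* the average of the $n$ models used in step 2.

By (1) and independence,
$$|Z|\le M,\qquad \mathbb E[Z\mid\alpha,x,y,J]=y\,P(yf_\alpha(x))\,e^{-\mathrm i\omega_J^Tx}.\tag{2}$$

## 3 Theoretical Analysis

We analyze convergence, security and complexity in turn. The longer proofs are in the appendices.

### 3.1 Convergence Analysis

The first lemma is the basis of all our upper bounds.

**Lemma 2.** *Let $L$ be differentiable. Suppose $Z$ satisfies (2) for a real function $P$ with $|P-L'|\le\delta$ on $[-\Lambda,\Lambda]$. With $\gamma=B/(M\sqrt{m^3n})$, the expected excess risk is at most*
$$BM\sqrt{m/n}+C(m^{-1/2}+\delta),$$
*where $C$ depends only on $B$, $\Lambda$ and $\max_{[-\Lambda,\Lambda]}|L'|$. If $L\in C^2$ and $L''>0$, the last term can be replaced by $C(m^{-1}+\delta^2)$, with $C$ depending on $L,B,\Lambda$.*

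The cost of one equation is thus governed by how well $L'$ can be approximated with small $M$. For $0<\varphi\le\pi$, define the lens
$$\Omega(B,\varphi)=\{B\tanh(w/2):|\operatorname{Im}w|<\varphi/2\}.$$
It is a convex region bounded by two circular arcs that meet at $\pm B$ at angle $\varphi$. For $\varphi=\pi$ it is the disc of radius $B$. Let $\varphi_B$ be the supremum of the angles for which $L$ extends holomorphically from $(-B,B)$ to the lens. Set $\varphi_B=0$ if there is no such angle.

**Theorem 3.** *Let $L\in C^2(\mathbb R)$ with $L''>0$, and fix $k\ge1$.*

*(a) If $L$ is real-analytic, then $p_k\le p_1\le2+\pi/\varphi_B$.*

*(b) If $L'<0$ on $[-B,B]$, then $p_k\ge2+\pi/\varphi_B$, where $\pi/0=\infty$. If arbitrary outputs are allowed, the exponent is still at least $1+\pi/\varphi_B$.*

**Remark 4.** Among decreasing losses with positive curvature, a fixed cap permits a polynomial sample size for every $B$ exactly when the loss is real-analytic. Raising the cap from one to any constant does not change the exponent.

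For the logistic loss, $L'$ has poles at the odd multiples of $\mathrm i\pi$. The lens meets the imaginary axis at heights below $B\tan(\varphi/4)$. Hence $\varphi_B=\min\{\pi,4\arctan(\pi/B)\}$, which gives the formula in Table 1.

For the square loss, Lemma 2 with $P=L'$ gives $n_1(\epsilon)=O(\epsilon^{-3})$. One equation per example therefore matches the rate that Lin and Rosasco prove for up to $n$. Part (b), applied with a radius below $1$, shows that the exponent $3$ is optimal for every $B$.

The two hinge losses behave differently.

**Theorem 5.** *Fix $B>1$. Let $W=\epsilon^{-1/2}$ for the smooth hinge loss and $W=\epsilon^{-1}$ for the hinge loss. For all sufficiently small $\epsilon$, uniformly in $k\ge1$,*
$$\log n_k(\epsilon)\asymp\log(1/\epsilon)+\min\{W,\,W^2/k\}.$$
*The lower bound holds for arbitrary outputs and the kernel $e^{-\|x-x'\|^2/2}$, in a dimension $d=\Theta(W^2)$.*

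In that dimension, a polynomial sample size is possible exactly when $k=\Omega(d/\log d)$.

### 3.2 Security Analysis

SEKL leaves one equation per example, so the linear system of the inference attack is underdetermined whenever at least two coordinates are unknown. A fresh mask gives a stronger guarantee.

**Assumption 6.** Workers follow the protocol. The aggregation is performed modulo $2\pi$ and reveals only its total. One passive worker adds a mask and does not disclose it to the active worker.

**Theorem 7.** *Let $\epsilon_0>0$ and $\beta=\tanh(\epsilon_0/2)$. Under Assumption 6, let each mask $b$ be fresh, with density $(1+\beta\cos b)/(2\pi)$. Replace $e^{\mathrm i\theta}$ in step 4 by $(2/\beta)e^{\mathrm i(\theta+b)}$. Then the active worker's view is $\epsilon_0$-differentially private with respect to the passive workers' features of any one example. Lemma 2 holds with $M$ replaced by $2M/\beta$.*

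*Proof.* The density of $\theta+b$ modulo $2\pi$ lies between $(1-\beta)/(2\pi)$ and $(1+\beta)/(2\pi)$ for every $\theta$. The ratio of these bounds is $e^{\epsilon_0}$. Changing one example changes the conditional law of only one answer. Finally, $\mathbb Ee^{\mathrm ib}=\beta/2$, so the mean in (2) is unchanged. ∎

This guarantee concerns the training inputs. We make no privacy claim for the labels, the model, or points submitted later for prediction.

### 3.3 Complexity Analysis

In Theorem 3(a), $m=O(1/\epsilon)$ and $P$ can be taken to have degree $O(\log(1/\epsilon))$. Each iteration sends that many signed indices to the workers and aggregates one number. Training on $n$ examples therefore communicates $O(qn\log(1/\epsilon))$ numbers, compared with $O(qn^2)$ for $n$ iterations of FDSKL.

## 4 Conclusion

The number of equations that kernel learning needs per example depends on the loss. One suffices for the square and logistic losses, at a sample exponent set by the complex singularities of the loss. The hinge losses can need almost as many equations as there are coordinates.

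Our lower bounds concern linear access and do not apply to protocols that compute nonlinear functions of the inputs. The exponent in Theorem 3 is the worst case over shift-invariant kernels. Its value for the Gaussian kernel alone remains open, as does the gap of one between proper and arbitrary outputs.

## Appendix A: Proofs of Lemma 2 and Theorem 3(a)

*Proof of Lemma 2.* Fix $f$ with $\|f\|_{\mathcal H}\le B$ and weight function $w$. Put $a_j=w(\omega_j)/m$. Then
$$\mathbb E\|a\|_2^2\le B^2/m,\qquad \mathbb Ef_a(x)=f(x),\qquad \operatorname{Var}f_a(x)\le B^2/m.$$
By Chebyshev's inequality, the event $\|a\|_1>\Lambda$ has probability at most $B^2/(m(\Lambda-B)^2)$. Let $\alpha^*=0$ on this event and $\alpha^*=a$ otherwise. Since $|f|\le B$, Cauchy–Schwarz gives
$$|\mathbb Ef_{\alpha^*}(x)-f(x)|\le C/m,\qquad \mathbb E(f_{\alpha^*}(x)-f(x))^2\le C/m .$$
Thus $\mathbb E\mathcal R(f_{\alpha^*})\le\mathcal R(f)+Cm^{-1/2}$. If $L\in C^2$, Taylor's theorem improves the error to $C/m$.

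Give $\mathbb C^m$ its real inner product. Let $\alpha^t$ be the iterate, and let $g_t$ have entry $mZ$ at position $J$ and zeros elsewhere. Projection does not increase the distance to $\alpha^*$. Expanding that squared distance and telescoping gives
$$\frac1n\sum_t\mathbb E\langle g_t,\alpha^t-\alpha^*\rangle\le\frac{B^2}{2\gamma mn}+\frac{\gamma m^2M^2}2=BM\sqrt{m/n}.$$

Write $e_t=f_{\alpha^t}-f_{\alpha^*}$. By (2), the conditional mean of $\langle g_t,\alpha^t-\alpha^*\rangle$ is $\mathbb E_{x,y}[yP(yf_{\alpha^t}(x))e_t(x)]$. With $\mu=0$ in general, or $\mu=\min_{[-\Lambda,\Lambda]}L''$ in the second case, this is at least
$$\mathcal R(f_{\alpha^t})-\mathcal R(f_{\alpha^*})+\mathbb E_x\big[\tfrac\mu2e_t^2-\delta|e_t|\big].$$
The last term is at least $-2\Lambda\delta$, and at least $-\delta^2/(2\mu)$ when $\mu>0$. Jensen's inequality for the averaged model finishes the proof. ∎

*Proof of Theorem 3(a).* Fix $0<\varphi<\varphi_B$. The function $L'$ is holomorphic on the union of $\Omega(B,\varphi_B)$ and small discs around $\pm B$. This union contains the closure of $\Omega(B_1,\varphi)$ for some $B_1>B$. Fix $B<\Lambda<\Lambda_1<B_1$.

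Let $G(w)=e^{-w^2}L'(B_1\tanh(w/2))$. Shifting the contour to $\operatorname{Im}w=\pm\varphi/2$ shows that its Fourier transform satisfies $|\hat G(\xi)|\le Ce^{-\varphi|\xi|/2}$. For $T\geq1$ and $|z|<B_1$, define
$$P(z)=\frac{e^{w^2}}{2\pi}\int_{-T}^T\hat G(\xi)e^{\mathrm i\xi w}\,d\xi,\qquad w=\log\frac{B_1+z}{B_1-z}.$$
This function is holomorphic and real on the real axis. For $|z|\le\Lambda_1$, the variable $w$ is bounded and $|\operatorname{Im}w|<\pi/2$. Therefore
$$\max_{[-\Lambda,\Lambda]}|P-L'|\le Ce^{-\varphi T/2},\qquad\max_{|z|\le\Lambda_1}|P|\le Ce^{(\pi-\varphi)T/2}.$$

Choose $T$ so that the first bound equals $\delta/2$. Cauchy's estimates give $M\le C\delta^{1-\pi/\varphi}$. They also allow truncation at degree $O(\log(1/\delta))$ with further error $\delta/2$. Apply Lemma 2 with $\delta=c\sqrt\epsilon$ and $m=\lceil C/\epsilon\rceil$. It suffices to take
$$n=O(M^2\epsilon^{-3})=O(\epsilon^{-2-\pi/\varphi}).$$
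Now let $\varphi\uparrow\varphi_B$. ∎

## Appendix B: Proof of Theorem 3(b)

Fix $k$, $0<A<B$ and $\rho\in[1/2,1)$. Put $F(r)=L'(Ar)$. For $\kappa>0$, define a seminorm on $C[-\rho,\rho]$ by
$$N_\kappa(G)=\inf_P\Big\{\|G-P\|_\infty+\kappa\sum_t|c_t|\rho^t\Big\},$$
where $P=\sum_tc_tr^t$ ranges over real polynomials. We first show that a large value of $N_\kappa(F)$ makes learning hard.

**Lemma 8.** *There is $c>0$ with the following property for all small $\delta$ and all $\kappa>0$. If $N_\kappa(F)>\delta$, then for some kernel, excess risk $c\delta^2$ requires $n\ge c\delta^{-4}\kappa^{-2}$ for proper learners and $n\ge c\delta^{-2}\kappa^{-2}$ for arbitrary outputs.*

*Proof.* **Step 1: the instance.** By the Hahn–Banach and Riesz theorems, there is a signed measure $\Delta$ on $[-\rho,\rho]$ with
$$\|\Delta\|\le1,\qquad\Big|\int r^t\,d\Delta\Big|\le\kappa\rho^t\quad(t=0,1,\dots),\qquad\int F\,d\Delta<-\delta.\tag{3}$$

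Let $m=\lfloor\delta^{-2}\rfloor\ge4$ and $x=(v,z)\in\mathbb R^D\times\mathbb R^m$, so that $d=D+m$. Fix $\lambda\in(0,1)$ with $A^2/(1-\lambda)<B^2$, and take
$$K(x,x')=\frac{1-\lambda}D\sum_j\cos(v_j-v_j')+\frac\lambda m\sum_j\cos(z_j-z'_j).$$
A proper output is a linear combination of the sines and cosines of single coordinates.

Write $\operatorname{av}$ for the uniform average over the torus $(\mathbb R/2\pi\mathbb Z)^d$. The product of Poisson kernels
$$\Pi_r(v)=\sum_{\beta\in\mathbb Z^D}r^{\|\beta\|_1}e^{\mathrm i\beta^Tv}$$
is a probability density on the torus. Under it, the $v_j$ are independent with $\mathbb E\cos v_j=r$. Put
$$\Pi_\Delta=\int\Pi_r\,d\Delta(r),\qquad f_0(v)=\frac AD\sum_j\cos v_j .$$
By the law of large numbers, $\operatorname{av}[\Pi_\Delta L'(f_0)]\to\int F\,d\Delta$ as $D\to\infty$. Take $D$ large and scale $\Delta$ down so that this average equals $-\delta$. The first two bounds in (3) still hold.

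For a unit vector $s\in\mathbb R^m$, let $\psi_s(z)=\operatorname{Im}\prod_j(1+\mathrm is_j\cos z_j)$. Then
$$|\psi_s|\le\sqrt e<2,\qquad\operatorname{av}\psi_s=\operatorname{av}[\psi_s\sin z_j]=0,\qquad\operatorname{av}[\psi_s\cos z_j]=s_j/2.\tag{4}$$

Define
$$\eta_y(u)=\frac{L'(-yu)}{L'(u)+L'(-u)},\qquad g=1+\tfrac12(\Pi_{|\Delta|}-\|\Delta\|).$$
On $[-A,A]$, the numbers $\eta_{\pm1}$ are bounded below by a positive constant, sum to one, and satisfy $\sum_y\eta_y(u)\,yL'(yu)=0$. Also $\operatorname{av}g=1$, $g\ge1/2$ and $g\ge|\Pi_\Delta|/2$.

For $s\in\{\pm m^{-1/2}\}^m$ and a small constant $c_0$, set
$$p_s(x,y)=\eta_y(f_0(v))\,g(v)+c_0\mathbf 1\{y=1\}\,\Pi_\Delta(v)\,\psi_s(z).$$
Then $\frac12\eta_yg\le p_s\le\frac32\eta_yg$. In particular, $p_s\ge c$.

Let $\mathcal D_s$ have density $p_s/\mathcal Z_s$ with respect to the product of $\mathcal N(0,\sigma^2I_d)$ and counting measure on labels. We choose $\sigma$ last. Below, $o(1)$ refers to $\sigma\to\infty$ and is uniform over learners. The Gaussian reduced modulo $2\pi$ has density $1+o(1)$ uniformly on the torus, so $\mathcal Z_s=1+o(1)$. Finally, draw $s$ uniformly.

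**Step 2: the information in $k$ equations.** For large $\sigma$, every subspace $V\subset\mathbb R^d$ of dimension at most $k$ satisfies
$$\sum_{\beta\in\mathbb Z^d}\rho^{\|\beta\|_1}e^{-\sigma^2\operatorname{dist}(\beta,V)^2/2}\le\Big(\frac{1+\rho}{1-\rho}\Big)^k+1.\tag{5}$$

To prove this, choose a finite box outside which $\sum\rho^{\|\beta\|_1}\le1/2$. By finiteness and compactness, there is $b>0$ such that no $k+1$ linearly independent lattice points of the box lie within $b$ of one such subspace. The points of the box within $b$ of $V$ therefore span a space of dimension at most $k$. They are determined by some $k$ of their coordinates, so they contribute at most $(\sum_{t\in\mathbb Z}\rho^{|t|})^k$. The other points of the box contribute $o(1)$. This proves (5).

Let $\mathsf V$ be the learner's entire view, including its random choices. Let $Q_s$ be its law under $\mathcal D_s$. Consider the reference law under which the inputs are $\mathcal N(0,\sigma^2I_d)$ and the labels are independent fair signs.

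Let $V_i$ be the span of the queries made to example $i$. By induction on the queries, the inputs remain independent given $\mathsf V$ under the reference law. Each $x_i$ is its known projection on $V_i$ plus a centered isotropic Gaussian of variance $\sigma^2$ on $V_i^\perp$. Consequently, $Q_s$ has density $\prod_i2\Gamma_i^s$, where
$$\Gamma_i^s=\mathbb E_{\rm ref}[p_s(x_i,y_i)\mid\mathsf V]/\mathcal Z_s\ge c .$$
Moreover, $\mathbb E_{\rm ref}[e^{\mathrm i\beta^Tx_i}\mid\mathsf V]$ has modulus $e^{-\sigma^2\operatorname{dist}(\beta,V_i)^2/2}$.

Let $s^j$ be $s$ with its $j$-th sign reversed. At a frequency of $\ell_1$-norm $t\ge1$, the absolute Fourier coefficients of $\psi_s-\psi_{s^j}$, summed over $j$, are at most
$$2t(2\sqrt m)^{-t}\le2m^{-1/2}\rho^t.$$
They vanish at frequency zero. The coefficients of $\Pi_\Delta$ are bounded by (3). Hence (5) gives, for every view and large $\sigma$,
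$$\sum_j|\Gamma_i^s-\Gamma_i^{s^j}|\le C\kappa/\sqrt m .$$

The ratio $\Gamma_i^{s^j}/\Gamma_i^s$ has mean one under $Q_s$, since it is the likelihood ratio for changing the law of example $i$ alone. Using $u-1-\log u\le(u-1)^2/u$, we get
$$\sum_j\mathrm{KL}(Q_s\|Q_{s^j})\le\sum_{i,j}\mathbb E_s\frac{(\Gamma_i^s-\Gamma_i^{s^j})^2}{\Gamma_i^s\Gamma_i^{s^j}}\le\frac{Cn\kappa^2}m .$$

Let $I_j=\mathbb E\big[\mathbb E[s_j\mid\mathsf V,s_{-j}]^2\big]$. Pinsker's inequality and convexity of relative entropy give
$$mI_j\le2I(s_j;\mathsf V\mid s_{-j})\le\mathbb E\,\mathrm{KL}(Q_s\|Q_{s^j}).$$
Therefore
$$I_*:=\sum_jI_j\le Cn\kappa^2/m^2.\tag{6}$$

**Step 3: the risk.** Let $R_s(f)=\operatorname{av}\sum_yp_sL(yf)$. For periodic $f$, this equals the true risk up to a uniform factor $1+o(1)$.

Take $f_s=f_0+h\sum_js_j\cos z_j$, where $h$ is a small constant multiple of $\delta$. Then
$$\|f_s\|_{\mathcal H}^2=\frac{A^2}{1-\lambda}+\frac{h^2m}\lambda\le B^2.$$
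By (4) and Taylor's theorem,
$$R_s(f_s)-R_s(f_0)\le-c_0\delta h/2+Ch^2\le-c\delta^2.\tag{7}$$
So a learner whose excess risk is a sufficiently small multiple of $\delta^2$ must, on average, improve on $f_0$ by $c\delta^2$.

We now bound that improvement. Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. For $|b|\le1$ we have $bt+H(t)\ge-b^2/2$. With $c_1=\frac12\min_{[-B-1,B+1]}L''$, every $x$ and every real $t$ satisfy
$$\sum_yp_s\,[L(y(f_0+t))-L(yf_0)]\ge c_0\Pi_\Delta\psi_sL'(f_0)\,t+c_1gH(t).\tag{8}$$

*Proper outputs.* Put $t=\hat f-f_0$, and let $a_j$ be its coefficient of $\cos z_j$. Testing against $\psi_{a/\|a\|_2}$ shows that $\operatorname{av}|t|\ge\|a\|_2/4$. Averaging (8) and using Jensen's inequality gives
$$R_s(\hat f)-R_s(f_0)\ge-\tfrac12c_0\delta\,a^Ts+\tfrac12c_1H(\|a\|_2/4).$$
Given $\mathsf V$, the conditional mean of the right side is at least $-C\delta^2\|\mathbb E[s\mid\mathsf V]\|_2^2$ for small $\delta$. The mean improvement is thus at most $C\delta^2I_*$. By (6) and (7), $n\ge cm^2/\kappa^2$.

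*Arbitrary outputs.* Let $\bar\psi=\mathbb E[\psi_s\mid\mathsf V]$. For $c_0$ small enough, the conditional mean of (8) is at least $-Cg\bar\psi^2$ at every $x$. This bound is periodic, so integrating it against the Gaussian bounds the mean improvement by $C\,\mathbb E\operatorname{av}\bar\psi^2+o(1)$.

Expand $\psi_s$ in the orthogonal functions $\prod_{j\in S}\cos z_j$. For $j\in S$, conditional Jensen gives
$$\mathbb E\Big[\mathbb E\big[\textstyle\prod_{l\in S}s_l\mid\mathsf V\big]^2\Big]\le m^{1-|S|}I_j.$$
Hence
$$\mathbb E\operatorname{av}\bar\psi^2\le\sum_jI_j\sum_{S\ni j}2^{-|S|}m^{1-|S|}\le I_* .$$
By (6) and (7), $n\ge c\delta^2m^2/\kappa^2$. ∎

*Proof of Theorem 3(b).* Suppose $n_k(\epsilon)=O(\epsilon^{-p})$. Apply Lemma 8 with $\kappa$ a small multiple of $\delta^{p-2}$. It forces $N_\kappa(F)\le\delta$ for all small $\delta$. So there are polynomials $P_\delta$ with
$$|F-P_\delta|\le2\delta\ \text{ on }[-\rho,\rho],\qquad|P_\delta|\le C\delta^{3-p}\ \text{ on the disc }|r|\le\rho .$$
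If $p<3$, this forces $F=0$, which contradicts $L'<0$. Thus $p\ge3$.

Put $U_j=P_{2^{-j-1}}-P_{2^{-j}}$. The function $U_j(\rho\tanh(w/2))$ is $O(2^{-j})$ on the real line. It is $O(2^{j(p-3)})$ on the strip $|\operatorname{Im}w|\le\pi/2$. By Hadamard's three-lines theorem, on $|\operatorname{Im}w|\le\vartheta\pi/2$ it is
$$O\big(2^{-j(1-\vartheta(p-2))}\big).$$
The telescoping series converges uniformly there whenever $\vartheta<1/(p-2)$. Hence $L'$, and with it $L$, extends holomorphically to $\Omega(A\rho,\pi/(p-2))$.

Letting $A\rho\uparrow B$ gives $\varphi_B\ge\pi/(p-2)$, as required. For arbitrary outputs, the same argument applies with $p+1$ in place of $p$. ∎

## Appendix C: Proof of Theorem 5

### Upper bound

Fix $\Lambda=2B$. Let $\chi$ be the probability density proportional to $(\sin(t/4)/t)^4$. It is even, has finite variance, and has Fourier transform supported in $[-1,1]$. Put
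$$\tilde L(u)=\int L(u-t/T)\chi(t)\,dt.$$
This loss is convex and $1$-Lipschitz. It differs from $L$ by at most $C/T^2$ for the smooth hinge and $C/T$ for the hinge. Taking $T=CW$ makes the difference at most $\epsilon/4$.

For both losses, $L''$ is a probability measure. So $\tilde L''$ has a Fourier transform bounded by one and supported in $[-T,T]$. Writing $\tilde L'(u)=\tilde L'(0)+u\int_0^1\tilde L''(tu)\,dt$, we obtain
$$\tilde L'(u)=\tilde L'(0)+u\int_{-T}^Te^{\mathrm i\xi u}\,d\varrho(\xi)$$
for a complex measure with $\|\varrho\|\le T$.

If $k<4e\Lambda T$, run SEKL with $P=\tilde L'$. Then $\delta=0$ and $M\le1+\Lambda Te^{\Lambda T}$.

Otherwise, put $b=k/(4e)\ge\Lambda T$ and $u=yf_\alpha(x)$. By (1), one equation gives a real variable $X=y\Lambda\operatorname{Re}(\zeta e^{\mathrm i\nu^Tx})$ with mean $u$ and $|X|\le\Lambda$. Draw $\xi\sim|\varrho|/\|\varrho\|$ and $N\sim\operatorname{Poisson}(b)$. Using fewer than $k$ independent copies of $X$, form
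$$Y=\mathbf 1\{N<k\}\prod_{l\le N}(1+\mathrm i\xi X_l/b).$$
Without the indicator, its mean given $\xi$ would be $e^{\mathrm i\xi u}$. The indicator changes that mean by at most $\sum_{j\ge k}(2b)^j/j!\le2^{1-k}$. Also,
$$|Y|\le(1+\Lambda^2T^2/b^2)^{k/2}\le e^{CW^2/k}.$$

Let $S=\|\varrho\|\operatorname{Re}\big(Y\frac{d\varrho}{d|\varrho|}(\xi)\big)$. Spend the last equation on steps 1–4 of SEKL for the linear polynomial $\tilde L'(0)+Su$. Then (2) holds with
$$M\le1+\Lambda Te^{CW^2/k},\qquad\delta\le2\Lambda T2^{-k}=o(\epsilon).$$

In either case, Lemma 2 for $\tilde L$, with $m=\lceil C\epsilon^{-2}\rceil$, gives $n=O(M^2\epsilon^{-4})$. This is the claimed upper bound.

### Lower bound

Let $E_N(G;J)$ denote the best uniform error of approximating $G$ on $J$ by polynomials of degree at most $N$. We use four classical facts (DeVore and Lorentz, 1993; Trefethen, 2013, Theorem 8.2), stated on $[-1,1]$:

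- $E_N(|u|)\ge c/N$.
- $E_N(G)\le C/N^2$ when $G'$ is $1$-Lipschitz.
- A polynomial $P$ of degree $N$ satisfies $|P'(u)|\le N\|P\|_\infty/\sqrt{1-u^2}$.
- If $G$ is holomorphic and bounded by $M$ inside the Bernstein ellipse of parameter $e^t$, then $E_N(G)\le2Me^{-Nt}/t$.

Fix $r\in(0,1/4]$ with $(1+r)(1+2r)\le B$. Put $A=1+2r$, $I=[1-r,1+r]$ and $G(u)=uL'(u)$. Let $N$ be large.

For the smooth hinge, take $J=I$. There $G=-(1-u)_++(1-u)_+^2$, so $E_N(G;J)\ge c/N$. Let $h$ be a small multiple of $1/N$.

For the hinge, take $h=r/(100N)$ and $J=I\setminus(1-2h,1+2h)$. We claim that $E_N(G;J)\ge1/8$. Suppose instead that $|P-G|\le1/8$ on $J$, and let $M=\max_I|P|$. By the derivative bound, $P$ varies by at most $0.08M$ across the gap. Hence $M\le9/8+0.08M$, and the variation is below $0.1$. But $G$ changes by at least $1/2$ across the gap, a contradiction.

In both cases, duality gives a signed measure $\Delta$ on $J$ of norm one. It annihilates polynomials of degree at most $N$ and satisfies $\int G\,d\Delta=-E_N(G;J)$.

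Use the same formula for $\eta_y$ as in Appendix B. On $J$ we have $\eta_1\ge1/2$, and $t=u$ minimizes $\sum_y\eta_y(u)L(yt)$. Define two laws of $(u,y)$ by
$$\eta_y(u)\,|\Delta|(du)\pm\tfrac12\mathbf 1\{y=1\}\,\Delta(du).$$
Given $(u,y)$, draw $x\sim\mathcal N(0,\tau(u)I_d/d)$, where $\tau(u)=2\log(A/u)$. Let $\mathcal R_\pm$ be the two risks. Every predictor satisfies
$$\tfrac12(\mathcal R_++\mathcal R_-)\ge R_0:=\int\sum_y\eta_y(u)L(yu)\,d|\Delta|,\qquad R_0\le1.$$

The comparators $f_\pm=(1\pm h)AK(0,\cdot)$ have norm at most $B$. Given $u$, the variable $AK(0,x)-u$ has mean $O(1/d)$ and second moment $O(1/d)$. Expanding in $h$, we obtain
$$\tfrac12\big(\mathcal R_+(f_+)+\mathcal R_-(f_-)\big)\le R_0-\tfrac h2E_N(G;J)+\mathrm{err}.$$
For the smooth hinge, $\mathrm{err}\le C(h^2+1/d)$. For the hinge, $\mathrm{err}\le C/\sqrt d$, because $(1\pm h)u$ never crosses the kink when $u\in J$. With $N=\lfloor cW\rfloor$ and $d=\lceil CW^2\rceil$, the right side is at most $R_0-3\epsilon$.

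Let $\mathrm{TV}$ be the total variation distance between the learner's views under the two laws. Since risks are nonnegative, its average risk is at least $R_0(1-\mathrm{TV})$. Success therefore requires $\mathrm{TV}\ge2\epsilon$.

Orthogonalize each query against the earlier queries to the same example. By isotropy, each new rescaled answer is a fresh $\mathcal N(0,\tau(u_i))$ variable. The view can thus be simulated from the labels and $k$ such variables per example. If $\phi_u$ is the density of $\mathcal N(0,\tau(u)I_k)$, then
$$\mathrm{TV}\le\frac n2\Big\|\int\phi_u\,d\Delta(u)\Big\|_{L^1}.$$

For a small constant $t_0$ and $t\le t_0$, continue $\phi_u$ holomorphically to the Bernstein ellipse of $I$ with parameter $e^t$. There $|\arg\tau(u)|\le Ct$, and
$$\|\phi_u\|_{L^1}=(\cos\arg\tau(u))^{-k/2}\le e^{Ckt^2}.$$
Pair $\phi_u$ with any function bounded by one, and apply the last classical fact. Since $\Delta$ annihilates the approximating polynomial,
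$$\mathrm{TV}\le(n/t)\,e^{Ckt^2-Nt}.$$
Take $t=\min\{t_0,N/(2Ck)\}$. For $k\le W^2$ we have $t\ge c/W$, and so
$$\log n\ge c\min\{W,W^2/k\}-C\log(1/\epsilon).\tag{9}$$

Finally, let $x=0$ and $\mathbb Ey=\pm C\sqrt\epsilon$. The Bayes value lies in $[-1,1]$ and is attained within the kernel ball. A prediction that is zero or has the wrong sign has excess risk at least $4\epsilon$. A successful learner therefore identifies the bias with probability at least $3/4$, which requires $n\ge c/\epsilon$.

This proves the lower bound when $k>W^2$. For $k\le W^2$, a suitable convex combination of $\log n\ge\log(c/\epsilon)$ and (9) completes the proof. ∎
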